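# Learning on Any Label Relation Graph from One Label per Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to train a classifier whose outputs must respect a Hierarchy and Exclusion (HEX) graph when each training image carries a single label. The standard approach runs inference at every step and is therefore confined to graphs where inference is tractable. We show that training needs no inference. Suppose that labels are generated by the highest scoring legal state, under linear scores with independent weight vectors, and that the features have a known smooth density. Then one convex program recovers the classifier, without being told the graph. With Gaussian features it also tolerates unknown Gaussian noise in the scores. In that setting its time and sample size are polynomial whenever polynomially many *fully* labeled examples would suffice to estimate the weights with unlimited computation. The algorithm applies to every HEX graph, including those where inference is NP-hard, and in fact to any set of binary outputs. Finally, for the HEX conditional random field on graphs of bounded degree, we recover both the weights and the graph from single labels in quasi-polynomial time.

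**Keywords:** Label Relations, Structured Prediction, Partial Labels

## 1 Introduction

The labels of an object constrain each other: a "husky" must be a "dog", cannot be a "cat", and may be a "puppy". Deng et al. [9] encode such constraints in a HEX graph and define a conditional random field (CRF) over its legal states. Their training images have one label each, at varying levels of specificity, and all other labels are marginalized out.

Marginalization ties learning to inference. The algorithm of [9] is efficient for graphs with small treewidth or little overlap, but inference on general HEX graphs is NP-hard. The graph must also be specified in advance, although resources such as WordNet list no exclusions.

The usual way around inference is to predict each label from its neighbors [5, 20]. This is unavailable when labels are never seen together. Single labels reveal only marginals, and recovering parameters from marginals is NP-hard even for exclusion graphs of bounded degree [6, 17]. It thus seems that one must have either rich annotations or tractable inference.

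In this paper we show that neither is needed once the scores vary with the image. The key observation is that the score of the winning state is a continuous function of the features, even though the state itself jumps. Continuity is a linear condition on the weights, and it can be tested one label at a time. We prove that tests of constant degree determine the weights, although the classifier may have exponentially many decision boundaries.

We first define a quantity $\tau$ that measures how well the weights are determined by the decision boundaries. If $\tau$ is small, even complete labels and unlimited computation require many examples (Theorem 1).

Next we give our main result, an algorithm that is polynomial in $1/\tau$ and the problem size, uses one label per example, and never accesses the state space (Theorem 2).

Finally, we turn to the structure of HEX graphs. We give simple conditions under which $1/\tau$ is polynomial, and show that they hold on instances where inference is NP-hard (Theorem 3). For bounded degree we also learn the CRF of [9] with weights of moderate size, together with its graph (Theorem 4).

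## 2 Related Work

HEX graphs have been extended to soft relations with approximate inference [11], and the complexity of reasoning with them is mapped in [15]. Learning from single positive labels has been studied empirically [8].

Pseudo-likelihood [5] and pseudo-max [20] avoid inference but need labels to be observed jointly. Perturbed optimizers [18, 4] have a convex loss, but its gradient calls the optimizer. To our knowledge, no polynomial-time guarantee was known for learning from one label per example on graphs with intractable inference.

Fotakis et al. [12] simulate statistical queries from coarse labels, which still requires an efficient learner for the fully labeled problem. The multi-index learner of Diakonikolas et al. [10] tolerates adversarial noise but is exponential in the number of relevant directions, here the number of labels.

Several of our tools come from earlier work. Choice probabilities are known to form the gradient of a convex function [16]. Allen and Rehbeck [2] use the resulting symmetry to identify utilities from mean choices. Theirs is the closest identification result, and it does not address computation in high dimension. We estimate derivatives by integration by parts, as in [21, 13]. Testing a boundary identity so as to produce a square is an idea used by Lasserre and Putinar [14] and in truncated estimation [22], for boundaries of bounded algebraic degree. Our bound on near ties is the winner gap argument of [3].

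## 3 Approach

### 3.1 Classification Model

We start with the model. Proofs are given in the supplemental material that follows the references.

A HEX graph $G$ on $n$ labels has acyclic hierarchy edges and undirected exclusion edges. A state $y\in\{0,1\}^n$ is legal if no label is on while a parent is off, and no two exclusive labels are both on. The legal states form the state space $S_G$. All our graphs are *consistent*: each label takes both values in $S_G$.

In this section the state space can be any set $\mathcal Y\subseteq\{0,1\}^n$ with at least two elements. Parameters $\theta=(W,b)$ assign scores and a prediction to each $x\in\mathbb R^d$:
$$z_\theta(x)=Wx+b,\qquad y_\theta(x)=\arg\max_{y\in\mathcal Y}\;y\cdot z_\theta(x).$$
For $\mathcal Y=S_G$, this is the most probable state of the CRF of [9] with linear scores:
$$\Pr(y\mid x)\propto \exp\big(y\cdot z_\theta(x)\big),\qquad y\in S_G.\tag{1}$$

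**Definition 1.** *An example is a pair $(x,a)$. The features $x$ have density $\gamma$. The hidden state is $y=y_\theta(x+\eta)$, where $\eta\sim N(0,S)$ is independent of $x$. The annotation $a\in\mathbb R^n$ is a random vector with $\mathbb E[a\mid x,y]=y$.*

**Single labels** If an annotator answers one question, "is this an $i$?", for a uniformly random label $i$, we take $a=ny_ie_i$. Alternatively, suppose the annotator names at most one true label, choosing $i$ with probability $q_iy_i$ for known rates $q_i>0$. We then take $a=e_i/q_i$, or $a=0$ if nothing is named. This covers huskies that are usually reported only as "dog".

**Assumption 1.** *For a known $M\ge2$, we have $n\le d\le M$ and $\|a\|,\|b\|,\|S\|\le M$, and the $n$ singular values of $W$ lie in $[1/M,M]$. In addition, one of the following holds.*

- *(G) $\gamma$ is the standard Gaussian density, and $S$ is unknown.*
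- *(D) $S=0$, and $\gamma$ is a positive $C^1$ density for which $\nabla\log\gamma$ can be evaluated and $\mathbb E\big[(1+\|x\|)^4(1+\|\nabla\log\gamma\|)^2\big]\le M$.*

Since the rows of $W$ are independent, any centered Gaussian noise on the scores has the form $W\eta$.

Unmarked norms are Euclidean norms of entries or coefficients. We write $s\lesssim t$ if $s\le M^Ct$, where $C$ denotes an absolute constant that may change from line to line.

### 3.2 Identifiability

Some changes of the weights, such as rescaling, leave the classifier unchanged. Others move only boundaries that the data rarely approach. We now quantify this.

Let $P$ be the convex hull of $\mathcal Y$. Since $z_\theta$ maps onto $\mathbb R^n$, the regions of states $y$ and $y'$ share a facet $F_e$ exactly when $e=\{y,y'\}$ is an edge of $P$. This facet lies in the hyperplane $v_e\cdot z_\theta=0$, where $v_e=y-y'$.

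Let $v(x)=v_e$ on $F_e$; its sign will not matter. Let $\omega$ be the measure that on each $F_e$ is surface area divided by $\|W^\top v_e\|$. Finally, let $\mu=\rho\,\omega$, where $\rho$ is the density of $x+\eta$.

**Definition 2.** *The boundary form is the quadratic form*
$$Q(\Delta)=\int (v\cdot z_\Delta)^2\,d\mu$$
*on parameters $\Delta=(A,c)$. We denote its kernel by $\mathcal N$ and its least positive eigenvalue by $\tau$.*

Thus $Q(\Delta)$ measures how fast the boundaries move when $\theta$ is perturbed along $\Delta$. The kernel consists of the parameters that preserve every boundary hyperplane:
$$\Delta\in\mathcal N\iff\text{for each edge } e,\quad v_e\cdot z_\Delta=\lambda_e\,(v_e\cdot z_\theta)\ \text{ for some }\lambda_e\in\mathbb R.\tag{2}$$
For a connected HEX graph, only the overall scale is free.

**Lemma 1.** *If $\mathcal Y=S_G$ and $G$ is connected, then $\mathcal N=\mathbb R\theta$.*

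No estimator of the weights can avoid a polynomial dependence on $1/\tau$:

**Theorem 1.** *Suppose that (G) holds and $\mathcal N=\mathbb R\theta$. There is a $\theta'$, satisfying Assumption 1 with $2M$, whose angle with $\theta$ is at least $M^{-C}$ and which has the following property. Distinguishing $\theta$ from $\theta'$ with probability $2/3$ takes at least $M^{-C}\tau^{-1/2}$ fully labeled examples $(x,y)$, even when $\mathcal Y$ and $S$ are known.*

### 3.3 Efficient Learning

When the prediction jumps from "dog" to "cat", the two states have equal scores. Hence the derivative of the label vector is orthogonal to the score vector. Formally, the divergence theorem gives the distributional derivative
$$\partial_u y_\theta=v\,(v\cdot Wu)\,\omega\qquad(u\in\mathbb R^d),\tag{3}$$
and $v\cdot z_\theta=0$ on every facet. So $z_\theta\cdot\partial_uy_\theta=0$.

This identity is linear in the parameters, so we can solve for them. It is also linear in the labels, so they need not be observed together.

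**Moment equations** Let $p(x)=\mathbb E[y\mid x]$. Noise adds a second-order term to the identity, which we absorb in an unknown matrix $K\in\mathbb R^{n\times d}$ with rows $K_i$. Define
$$\Phi_l=\sum_{i=1}^n\big(z_{\Delta,i}(x)+K_i\cdot\nabla\big)\,\partial_lp_i,\qquad l=1,\dots,d.$$
Pairing $\Phi_l$ with $x^\alpha\gamma$ and integrating by parts gives an expectation over the examples:
$$R_{l,\alpha}(\Delta,K)=\mathbb E\left[\sum_i a_i\,\frac{K_i\cdot\nabla\partial_l(x^\alpha\gamma)-\partial_l(z_{\Delta,i}\,x^\alpha\gamma)}{\gamma}\right].\tag{4}$$
In case (G) we use all monomials with $|\alpha|\le5$. In case (D) we fix $K=0$ and use $|\alpha|\le1$. In both cases $R$ is a linear map of polynomial size.

A wrong solution might conceivably satisfy these few equations through cancellation among the many facets. The following lemma rules this out.

**Lemma 2.** *We have $R(\theta,WS)=0$. For all $\Delta$ and $K$,*
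$$Q(\Delta)\lesssim\|\Delta\|\,\|R(\Delta,K)\|.$$

**Full learning algorithm** It remains to exclude solutions that vanish or have the wrong sign on some boundaries. One semidefinite constraint does this, using the matrix
$$J=-\mathbb E\big[a\,\nabla\log\gamma(x)^\top\big].$$

> **Algorithm 1** Learning without inference
>
> **Input:** Examples $(x,a)$ and a tolerance $\delta$.
>
> 1. Compute empirical averages $\hat R$ and $\hat J$ that are within $\delta$ of $R$ and $J$.
> 2. Over $\Delta=(A,c)$ and $K$, minimize $\|\hat R(\Delta,K)\|+\delta\|(\Delta,K)\|$ to within $\delta$, subject to
> $$\tfrac12(A^\top\hat J+\hat J^\top A)+\sqrt\delta\,I\succeq\hat J^\top\hat J.$$
> 3. Return $\hat\theta=\Delta$.

**Theorem 2.** *Let $\mathcal Y$ be arbitrary, let Assumption 1 hold, and let $\varepsilon,\tau_0\in(0,1)$ with $\tau_0\le\tau$. With $\delta=(\varepsilon\tau_0/M)^C$, Alg. 1 uses $\mathrm{poly}(M,1/\tau_0,1/\varepsilon)$ examples and time. With probability at least $0.99$:*

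1. *$\|\hat\theta-\theta_0\|\le\varepsilon\|\theta_0\|$ for some $\theta_0\in\mathcal N$ with $y_{\theta_0}=y_\theta$ almost everywhere;*
2. *$\Pr_{x\sim\gamma}\big[y_{\hat\theta}(x)\ne y_\theta(x)\big]\le\varepsilon$.*

*If $S=0$, the same conclusions hold when hidden states are drawn from the CRF (1) on $\mathcal Y$ with parameters $\beta\theta$, provided that $\beta\ge\delta^{-C}$.*

The algorithm is given neither $\mathcal Y$ nor $S$. For connected HEX graphs and Gaussian features, Theorems 1 and 2 match up to a polynomial. Complete labels, knowledge of the graph, and unlimited computation together give at most a polynomial advantage in estimating the weights.

## 4 Results for HEX Graphs

### 4.1 Learning on connected graphs

We now bound $\tau$ in terms of the labels. Define
$$m_i=\mu\{v=\pm e_i\},\qquad m_{ij}=\mu\{v_iv_j\neq0\}.$$
The first is the mass of boundaries where label $i$ changes alone, as between "husky" and "dog of no listed breed". The open world of [9] provides such a boundary for every label. The second is the mass of boundaries where $i$ and $j$ change together.

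Intuitively, boundaries of the first kind fix the direction of each weight vector, and those of the second kind fix their relative lengths.

**Theorem 3.** *Suppose that (G) holds and $m_i\ge1/M$ for all $i$.*

- *(a) If the pairs with $m_{ij}\ge1/M$ form a connected graph on the labels, then $\tau\ge M^{-C}$.*
- *(b) If $\mathcal Y=S_G$ for a connected HEX graph $G$, and the correlation matrix of the scores $z_\theta(x+\eta)$ has condition number at most $\kappa$, then $\tau\ge M^{-C\kappa}$.*

Part (b) places no restriction on treewidth, overlap, depth, or degree.

**Instances with hard inference** Take a connected exclusion graph of maximum degree three, with $W=I$, $S=0$, and all biases equal to a large constant $B$. With constant probability all neighbors of $i$ have negative scores, so $m_i$ is at least a positive constant. Theorem 3(b) applies with $\kappa=1$, and learning takes polynomial time.

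On the other hand, $y_\theta(x)$ is an independent set whose size is within $\|x\|_1/B$ of the maximum. The maximum is at least $n/4$, and $\mathbb E\|x\|_1\le n$. Computing $y_\theta(x)$ for random $x$ therefore gives a $1-O(1/B)$ approximation. For large $B$ this is NP-hard under randomized reductions [1].

### 4.2 Learning the CRF and its graph

When the weights have moderate size, the CRF (1) has substantial entropy and the continuity identity fails. A weaker linear identity survives: $W^\top p(x)$ is the gradient of the log-partition function, so its Jacobian is symmetric. For bounded degree, this determines $W$ up to scale. We can then reweight the examples to simulate raising or lowering individual scores, which reveals the relations.

Recall that $G$ is *maximally dense* if it contains every relation implied by its edges [9].

**Theorem 4.** *Fix $D$ and $\kappa$. Let $G$ be a connected, maximally dense HEX graph in which every label has at most $D$ neighbors. Let $x$ be standard Gaussian, let $y$ follow (1), and let $\mathbb E[a\mid x,y]=y$. Suppose that $n\le d\le M$, $\|a\|\le M$, $|b_i|\le\kappa$, and the singular values of $W$ lie in $[1/\kappa,\kappa]$.*

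*Then $G$ can be recovered exactly, and $\theta$ to within $\varepsilon$, with probability $0.99$, using $\exp\big(O_{D,\kappa}(\log^3(M/\varepsilon))\big)$ examples $(x,a)$ and time.*

In particular, one can learn that "dog" excludes "cat" although no image is ever annotated for both.

## 5 Discussions and Conclusions

Several questions remain open. For the CRF (1), our polynomial bound requires large weights, while the result for moderate weights is quasi-polynomial and requires bounded degree. We assume a known feature density and independent weight vectors. Every label must be annotated occasionally, at a known rate. We have not optimized the exponents or run experiments. Applying the learned classifier to a new image still requires the graph and a solver or heuristic for it.

Within these limits, the difficulty of inference on a label relation graph is no obstacle to learning on it, even from one label per image. Since Theorem 2 allows any set of binary outputs, it applies equally to segmentations, matchings, and tours.

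## Supplemental Material

Write $z=z_\theta$, and let $w_i$ be the rows of $W$. Let $W^+$ be the pseudoinverse, $u_i=W^+e_i$, and $x^*=-W^+b$. Moving along $u_i$ raises only $z_i$, and $z(x^*)=0$. These vectors have norm $\lesssim1$. We write $\tilde O(t)$ for a quantity of norm $\lesssim t$.

Eqn. 3 may be paired with any $C^1$ function $\varphi$ for which $\varphi$ and $\nabla\varphi$ are integrable. We call such functions admissible.

### A Boundary estimates

Let $H=\int vv^\top d\mu$, and let $U$ be its range, which is the span of the $v_e$.

**Lemma 3.**

- *(a) For admissible $\varphi\ge0$, we have $\int\varphi\,d\omega\lesssim\int\|\nabla\varphi\|$. In particular, $\|H\|\lesssim1$ and $Q(\Delta)\lesssim\|\Delta\|^2$.*
- *(b) For $x\sim\gamma$, the two best states have scores within $t$ of each other with probability $\lesssim t$.*
- *(c) $J=HW$, and $c^\top Hc\gtrsim\tau\|c\|^2$ for all $c\in U$.*

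*Proof.* (a) By Eqn. 3, $\partial_{u_i}y_{\theta,i}=v_i^2\omega$. Since $\sum_iv_i^2\ge1$,
$$\int\varphi\,d\omega\le-\sum_i\int y_{\theta,i}\,\partial_{u_i}\varphi\lesssim\int\|\nabla\varphi\|.$$
For the remaining claims take $\varphi=(1+\|x\|^2)\rho$.

(b) The two best states differ in some label $i$. So the best score with $y_i=1$ and the best score with $y_i=0$ are within $t$. Their difference grows at unit rate along $u_i$. On each line $x+ru_i$, this event is thus an interval of length $2t$ in $r$. On almost every such line, $\gamma\le\int|\partial_{u_i}\gamma|\,dr$. Hence the probability is at most $2t\sum_i\int|\partial_{u_i}\gamma|\lesssim t$.

(c) Since $p=y_\theta*N(0,S)$, Eqn. 3 gives
$$J=-\int p\,\nabla\gamma^\top=-\int y_\theta\nabla\rho^\top=HW.$$
For $c\in U$, consider the functional $\Delta\mapsto c\cdot z_\Delta(x^*)$, which has norm $\lesssim\|c\|$. It vanishes on $\mathcal N$ by Eqn. 2 and equals $\|c\|^2$ at $(0,c)$. So $(0,c)$ has distance $\gtrsim\|c\|$ from $\mathcal N$, and $c^\top Hc=Q(0,c)\gtrsim\tau\|c\|^2$. ∎

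### B Proof of Lemma 1

We identify a state with its set of active labels. Let $\alpha(i)$ be the set of ancestors of $i$, and let $\bar\alpha(i)=\alpha(i)\cup\{i\}$. By consistency both are legal.

Fixing some coordinates of $P$ to 0 or 1 defines a face. So $e_i$ is an edge direction, and every $\Delta\in\mathcal N$ has $z_{\Delta,i}=\lambda_iz_i$ for some $\lambda_i$.

By [9, Lemma 1], a hierarchy edge is redundant exactly when another directed path joins its ends. An exclusion edge $ij$ is redundant exactly when another exclusion edge joins $\bar\alpha(i)$ and $\bar\alpha(j)$. Removing such edges one at a time preserves $S_G$ and connectivity, so assume there are none.

- If $i$ is a parent of $j$, then $\alpha(j)\setminus\{i\}$, $\alpha(j)$, and $\bar\alpha(j)$ are legal.
- If $i$ excludes $j$, then $\alpha(i)\cup\alpha(j)$ is legal, and remains so after adding either $i$ or $j$.

In each case the three states form a triangular face, with an edge in direction $e_i\pm e_j$. Since $z_i$ and $z_j$ are linearly independent, Eqn. 2 gives $\lambda_i=\lambda_j$. Connectivity completes the proof. ∎

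### C Proof of Theorem 1

Choose a unit vector $\Delta\perp\theta$ with $Q(\Delta)=\tau$. Let $\phi_t$ be the flow of the affine vector field $g=W^+z_\Delta$. Define $\theta_t$ by $z_{\theta_t}=z\circ\phi_t$.

Take $t=M^{-C}$ with $C$ large. Then $\theta_t=\theta+t\Delta+\tilde O(t^2)$. So $\theta'=\theta_t$ satisfies Assumption 1 with $2M$, and its angle with $\theta$ is $\gtrsim1$.

Couple the two models by using the same $x$ and $\eta$. Their states differ only if the trajectory of $x+\eta$ meets a facet by time $t$. Let $\rho_r$ be the density of $\phi_r(x+\eta)$. The normal component of $g$ on $F_e$ is $v_e\cdot z_\Delta/\|W^\top v_e\|$. Apply the area formula to the map $(x,r)\mapsto\phi_{-r}(x)$ on each $F_e\times[0,t]$, and then Cauchy–Schwarz. The states differ with probability at most
$$\int_0^t\!\!\int|v\cdot z_\Delta|\,\rho_r\,d\omega\,dr\le\sqrt\tau\int_0^t\Big(\int\frac{\rho_r^2}{\rho}\,d\omega\Big)^{1/2}dr.$$

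For $r\le t$, the mean and covariance of $\rho_r$ are within $\tilde O(t)$ of those of $\rho$. For large $C$, the function $\rho_r^2/\rho$ is therefore a Gaussian density with precision matrix of norm $\lesssim1$, multiplied by a factor of at most 2. By Lemma 3(a), the right side is $\lesssim\sqrt\tau$.

Thus samples of size $N$ from the two models have total variation distance $\lesssim N\sqrt\tau$, which proves the bound. ∎

### D Proof of Lemma 2

**Case (D).** Here $p=y_\theta$, $\rho=\gamma$, and $K=0$. By Eqn. 3, the vector $\Phi=(\Phi_l)$ equals
$$\Psi=(v\cdot z_\Delta)\,W^\top v\;\omega .$$
This vanishes when $\Delta=\theta$. For general $\Delta$, take the affine vector field $g=W^+z_\Delta$. Since $Wg=z_\Delta$,
$$\langle\Psi,g\rho\rangle=\int(v\cdot z_\Delta)(v\cdot Wg)\,d\mu=Q(\Delta).\tag{5}$$
The left side is a linear combination of the entries of $R$, with coefficients of size $\lesssim\|\Delta\|$. This proves the claim.

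**Case (G).** Let $\nu=N(0,S)$. Gaussian integration by parts gives $x(f*\nu)=(xf-S\nabla f)*\nu$, also when $S$ is singular. Therefore $\Phi=\Phi^\circ*\nu$, where
$$\Phi^\circ=\Psi+\Xi,\qquad\Xi_l=\sum_i(K_i-SA_i)\cdot\nabla\partial_ly_{\theta,i}.$$
Both terms vanish at $(\theta,WS)$, so $R(\theta,WS)=0$.

We first transfer the tests from $\gamma$ to $\rho$. Let $h$ be a polynomial of degree at most five. By induction from $x\rho=-(I+S)\nabla\rho$, the function $h\rho$ is a combination of the $\partial^\alpha\rho$ with $|\alpha|\le5$, with coefficients $\lesssim\|h\|$. Moreover $\langle\Phi^\circ_l,\partial^\alpha\rho\rangle=\langle\Phi_l,\partial^\alpha\gamma\rangle$, and $\partial^\alpha\gamma/\gamma$ is a polynomial of degree $|\alpha|$. Hence
$$|\langle\Phi_l^\circ,h\rho\rangle|\lesssim\|h\|\,\|R(\Delta,K)\|.\tag{6}$$

We next remove $\Xi$. Put $\xi=x-x^*$. Since $z=W\xi$, the function $y_\theta$ is positively homogeneous of degree zero in $\xi$. Writing $z_\Delta=A\xi+z_\Delta(x^*)$ splits $\Psi$ into homogeneous distributions of degrees $0$ and $-1$. The distribution $\Xi$ is homogeneous of degree $-2$.

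The Euler operator $\mathcal E=\xi\cdot\nabla$ multiplies a homogeneous distribution by its degree. The polynomial $q(t)=1-t(t+1)/2$ has $q(0)=q(-1)=1$ and $q(-2)=0$. Thus $\Psi=q(\mathcal E)\Phi^\circ$, and Eqn. 5 becomes
$$Q(\Delta)=\big\langle\Phi^\circ,\;q(\mathcal E^*)(g\rho)\big\rangle .$$

The adjoint $\mathcal E^*$ maps $h\rho$ to $h'\rho$, where $\deg h'\le\deg h+2$ and $\|h'\|\lesssim\|h\|$. Each component of the test function is therefore $\rho$ times a polynomial of degree at most five and norm $\lesssim\|\Delta\|$. Eqn. 6 completes the proof. ∎

### E Proof of Theorem 2

Enlarge $M$ so that $\tau_0\ge1/M$. By Lemma 3, the eigenvalues of $H$ on $U$ then lie in $[M^{-C},M^C]$.

**Estimation.** The entries of $R$ and $J$ are expectations of $M^{O(1)}$ variables with second moments $\lesssim1$. By Chebyshev's inequality, $M^{O(1)}/\delta^2$ examples suffice for Step 1 with probability $0.99$. Assume from now on that Step 1 succeeds.

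**The output is close to the kernel.** Let $\ell=\|H\|$. Then
$$\ell W^\top J=\ell W^\top HW\succeq W^\top H^2W=J^\top J.$$
Estimation changes both sides by $\tilde O(\delta)$, which is less than $\sqrt\delta/4$. So $(\ell\theta,\ell WS)$ is strictly feasible. It has norm $\lesssim1$, and by Lemma 2 its objective value is $\lesssim\delta$. In particular, the semidefinite program in Step 2 can be solved in polynomial time.

The solution $(\hat\theta,\hat K)$ also has objective value $\lesssim\delta$. Hence it has norm $\lesssim1$, and $\|R(\hat\theta,\hat K)\|\lesssim\delta$. Lemma 2 gives $Q(\hat\theta)\lesssim\delta$. The projection $\theta_0=(A_0,c_0)$ of $\hat\theta$ onto $\mathcal N$ therefore satisfies
$$\|\hat\theta-\theta_0\|\lesssim\sqrt\delta.$$

**Every boundary has the right orientation.** Let $\lambda_e$ be the multipliers of $\theta_0$ in Eqn. 2, and let $\Lambda=(W^+)^\top A_0^\top$. Then $\Lambda v_e=\lambda_ev_e$ for every edge. It follows that $\Lambda H$ is symmetric and $A_0^\top J=W^\top\Lambda HW$. Multiplying the constraint of Step 2 by $(W^+)^\top$ on the left and $W^+$ on the right gives
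$$\Lambda H\succeq H^2-\tilde O(\sqrt\delta)\,I.$$
So $r^\top\Lambda Hr\gtrsim\|r\|^2$ for $r\in U$. Choose $r\in U$ with $Hr=v_e$. Then $r^\top\Lambda Hr=\lambda_e\,r^\top Hr$, and hence $\lambda_e\gtrsim1$ for every edge $e$.

A vertex of a polytope uniquely maximizes a linear function exactly when it beats all adjacent vertices. Since all $\lambda_e$ are positive, $y_{\theta_0}=y_\theta$ away from ties. Also $\|\theta_0\|\gtrsim1$, because $A_0^\top v_e=\lambda_eW^\top v_e$. This proves claim 1.

**Prediction.** Take $t=\varepsilon/M^C$. By Lemma 3(b) and Markov's inequality, with probability at least $1-\varepsilon$ the state $y_\theta(x)$ wins by more than $t$ and $\|x\|\lesssim1/\varepsilon$. For each adjacent vertex $y'$, with $v_e=y_\theta(x)-y'$, we then have
$$v_e\cdot z_{\hat\theta}(x)\ge\lambda_et-\tilde O(\sqrt\delta/\varepsilon)>0.$$
This proves claim 2.

**The CRF.** If the best state wins by $\beta^{-1/2}$, the CRF with parameters $\beta\theta$ selects another state with probability at most $2^ne^{-\sqrt\beta}$. By Lemma 3(b), it selects a state other than $y_\theta(x)$ with overall probability $\lesssim\beta^{-1/2}$. By Cauchy–Schwarz, the expectations defining $R$ and $J$ change by $\tilde O(\beta^{-1/4})\le\delta/2$. So Step 1 still succeeds. ∎

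### F Proof of Theorem 3

Let $s=z(x+\eta)$. This is a Gaussian vector whose covariance has eigenvalues in $[M^{-C},M^C]$. By the coarea formula, the image of $\mu|_{F_e}$ under $z$ is the density of $s$ times the Dirac measure $\delta_0(v_e\cdot s)$, restricted to $z(F_e)$.

**(a)** Let $Q(\Delta)=\zeta^2$. We show that $\Delta$ is within $\tilde O(\zeta)$ of $\mathbb R\theta$.

All facets with $v=\pm e_i$ lie in the single hyperplane $z_i=0$. The density of $s_i$ is $\lesssim1$ and $m_i\ge1/M$. So these facets have probability $\gtrsim1$ under $\rho$ conditioned on that hyperplane.

An affine function of a Gaussian vector is smaller in absolute value than $t$ times its $L^2$ norm with probability $O(t)$. Consequently $z_{\Delta,i}$ has $L^2$ norm $\lesssim\zeta$ under the conditional distribution. That distribution has mean $\lesssim1$ and covariance at least the identity along the hyperplane. Hence, for some $\lambda_i$, the coefficients of $z_{\Delta,i}-\lambda_iz_i$ are $\tilde O(\zeta)$. By Lemma 3(a),
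$$\int\Big(\sum_l\lambda_lv_ls_l\Big)^2d\mu\lesssim\zeta^2.\tag{7}$$

Now fix $i,j$ with $m_{ij}\ge1/M$ and $\lambda_i\ne\lambda_j$. Condition on all scores except $s_i$ and $s_j$. Almost surely each feasible pattern $(y_i,y_j)$ has a unique best completion, which does not depend on $(s_i,s_j)$. Thus the boundary where both labels change meets the $(s_i,s_j)$-plane in at most two segments, possibly unbounded, with $v$ constant on each.

Parametrize such a segment by $s_j$. The conditional density of $\mu$ on it is $\lesssim1$. Since $v\cdot s=0$ there, the sum in Eqn. 7 equals $\sum_l(\lambda_l-\lambda_i)v_ls_l$, which has slope $\pm(\lambda_j-\lambda_i)$. Averaging over the other scores gives
$$\mu\Big\{v_iv_j\ne0,\ \Big|\sum_l\lambda_lv_ls_l\Big|\le t\,|\lambda_i-\lambda_j|\Big\}\lesssim t.$$
For $t=M^{-C}$ this is at most $m_{ij}/2$. Eqn. 7 then gives $|\lambda_i-\lambda_j|\lesssim\zeta$. By connectivity, all $\lambda_i$ agree up to $\tilde O(\zeta)$, as required.

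**(b)** We use two facts about Gaussian vectors.

- *Poincaré inequality* [19]. If $X$ has covariance at most $\sigma^2I$, then $\mathbb E|f(X)-\mathbb Ef(X)|\le C\sigma\,\mathbb E\|\nabla f(X)\|$. By approximation this extends to indicators of polyhedral sets, with $\nabla f$ read as a measure.
- *Reverse Hölder inequality* [7, Theorem 1]. If the covariance of $(X_1,X_2)$ is at least $1/\kappa$ times its block diagonal part, then $\Pr(X_1\in\mathcal A,\,X_2\in\mathcal B)\ge\big(\Pr(X_1\in\mathcal A)\Pr(X_2\in\mathcal B)\big)^\kappa$.

Split the labels into nonempty sets $V_1,V_2$, and let $m=\sum_{i\in V_1,j\in V_2}m_{ij}$. Some edge of $G$ joins a label $i\in V_1$ to a label $j\in V_2$ and forbids one pair of their values. Let $f$ and $f'$ be the indicators that $y_i$ and $y_j$, respectively, take these values. Then $ff'=0$.

By Eqn. 3 and Cauchy–Schwarz,
$$m_i\le H_{ii}=\Big|\int f\,\partial_{u_i}\rho\Big|\lesssim\sqrt{\mathbb Ef}.$$
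So $\mathbb Ef\gtrsim1$, and likewise $\mathbb Ef'\gtrsim1$.

For $l\in V_2$, the derivative of $f$ with respect to $s_l$ has weighted total variation $m_{il}$. Apply the Poincaré inequality conditionally on $s_{V_1}$, and round $\mathbb E[f\mid s_{V_1}]$ to 0 or 1. This gives an event $\mathcal A$, determined by $s_{V_1}$, with $\mathbb E|f-1_{\mathcal A}|\lesssim m$. Similarly there is an event $\mathcal B$, determined by $s_{V_2}$, with $\mathbb E|f'-1_{\mathcal B}|\lesssim m$. Hence $\Pr(\mathcal A\cap\mathcal B)\lesssim m$.

Either $m\gtrsim1$, or both events have probability $\gtrsim1$. In the latter case, the bound on the condition number lets us apply the reverse Hölder inequality, which gives $m\ge M^{-C\kappa}$.

Every cut thus contains a pair with $m_{ij}\ge M^{-C\kappa}$. Apply part (a) with $M^{C\kappa}$ in place of $M$. ∎

### G Proof of Theorem 4

Here constants may depend on $D$ and $\kappa$. Let $L=C_0\log(M/\varepsilon)$ with $C_0$ large. We write $\approx$ for equality up to $(ML)^{O(1)}e^{-L}$, and $\sigma$ for the logistic function.

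**Shifted marginals.** Define
$$F(h)=\mathbb E\,p(x+h)=\mathbb E\big[a\,e^{h\cdot x-\|h\|^2/2}\big].$$
At any given $h$ with $\|h\|=O(L)$, we can estimate $F$ and $\nabla F$ to within $e^{-L}$ from $e^{O(L^2)}$ examples.

The derivatives of $F$ at $h$ are the Hermite moments of $p(\cdot+h)$. By Bessel's inequality, $\|\nabla^rF_i(0)\|\le\sqrt{r!}$. So on any ball of radius $O(L)$, the Taylor polynomial of some degree $k=O(L^2)$ approximates $F$ and its first two derivatives to within $e^{-L}$. Its coefficients can be estimated to within $e^{-O(L^3)}$ in time $e^{O(L^3)}$.

**Pinning labels.** Let $y^0$ be a legal state and $T$ a set of $O(1)$ labels. Let $\bar T$ consist of $T$ and its neighbors. For $l\in T$, raise $z_l$ by at least $t\ge0$ if $y^0_l=1$, and lower it by at least $t$ otherwise. We claim that after this shift,
$$\frac{\Pr(y_T\ne y_T^0\mid x)}{\Pr(y_T=y_T^0\mid x)}\le2^{|\bar T|}\exp\Big(-t+\sum_{l\in\bar T}|z_l(x)|\Big),\tag{8}$$
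where $z$ on the right denotes the unshifted scores.

Given a legal $y$ with $y_T\ne y^0_T$, overwrite it with $y^0$ on $T$ and on every label whose value is forced by $y^0_T$ through a chain of relations. Every relation that touches an overwritten label is then satisfied, and the other relations are unaffected. Since $G$ is maximally dense, only labels in $\bar T$ are overwritten. The map is therefore at most $2^{|\bar T|}$-to-one, and it increases the shifted score by at least $t-\sum_{l\in\bar T}|z_l|$. This proves Eqn. 8.

We need two consequences. First, take $T=\{i\}$ and $t=0$. Both $p_i$ and $1-p_i$ are then bounded below whenever the scores of $i$ and its neighbors are bounded. The covariance of two related labels is $-p_ip_j$ for an exclusion, and $p_j(1-p_i)$ when $i$ is an ancestor of $j$. So the matrix $\bar H=\mathbb E\,\mathrm{Cov}(y\mid x)$ satisfies
$$\bar H_{ii}=\Omega(1),\qquad|\bar H_{ij}|=\Omega(1)\ \text{ for every edge }ij.\tag{9}$$

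Second, let $T$ be the set of neighbors of $i$, let $y^0=\alpha(i)$, and let $t=L$. When $y_T=y^0_T$, label $i$ is unconstrained. The corresponding shift $h_i=\sum_{l\in T}\pm Lu_l$ therefore satisfies, for bounded $r$,
$$\big\|p_i(\cdot+h_i+ru_i)-\sigma(z_i+r)\big\|_{L^2(\gamma)}=O(e^{-L}).\tag{10}$$

**Recovering $W$ up to scale.** Define
$$\Gamma_A(h)=A^\top\nabla F(h)-\nabla F(h)^\top A.$$
Since $\nabla p=\mathrm{Cov}(y\mid x)W$, we have $\Gamma_W=0$. By Eqn. 9, $\mathrm{tr}(W^\top\nabla F(0))=\mathrm{tr}(W^\top\bar HW)$ lies between $\Omega(1)$ and $M^{O(1)}$.

Estimate the linear map from $A$ to the Taylor coefficients of $\Gamma_A$ of degree at most $k$, and also $\nabla F(0)$, to a sufficiently small accuracy $\delta=e^{-O(L^3)}$. Using these estimates, minimize the norm of the coefficients plus $\delta\|A\|$, subject to $\mathrm{tr}(A^\top\nabla F(0))=1$.

Comparison with the feasible multiple of $W$ shows that the solution has $\|A\|\lesssim1$ and true coefficients $\tilde O(\delta)$. Hence $\Gamma_A$ and its first derivatives are $\approx0$ on the ball of radius $O(L)$ containing all the shifts above.

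Fix $i$. The function $r\mapsto\mathbb E\sigma'(z_i+r)$ is $\Omega(1)$ at zero and tends to zero uniformly over the allowed parameters. So there is a bounded $r$ for which $\chi=\mathbb E\sigma''(z_i+r)$ has $|\chi|=\Omega(1)$. Put $h=h_i+ru_i$.

Let $B_i$ be the Hessian of $p_i$ with respect to the scores, averaged at $x+h$. The marginals are the gradient of the log-partition function with respect to the scores, so
$$\partial_{u_i}\nabla F(h)=B_iW,\qquad\nabla^2F_i(h)=W^\top B_iW.$$
By Eqn. 10 and Bessel's inequality, $\nabla^2F_i(h)\approx\chi w_iw_i^\top$. Thus $B_i\approx\chi e_ie_i^\top$, and
$$0\approx\partial_{u_i}\Gamma_A(h)\approx\chi\,(A_iw_i^\top-w_iA_i^\top).$$
It follows that $A_i\approx\lambda_iw_i$ for some $\lambda_i$.

Now $\Gamma_A(0)\approx0$ gives $(\lambda_i-\lambda_j)\bar H_{ij}\approx0$. By Eqn. 9 and connectivity, $A\approx\lambda W$. The trace constraint gives $\lambda\gtrsim1$. We have thus estimated $W/\|W\|_{\rm op}$. Its pseudoinverse gives the directions $u_l$, up to error $\approx0$ and a common factor in $[1/\kappa,\kappa]$. We can now carry out the shifts of Eqn. 8 with $t=L$.

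**Recovering the graph.** For each pair of labels and each pair of values, shift the two scores toward those values and estimate $F$. If some legal state has those values, Eqn. 8 shows that each value has probability $\approx1$. Otherwise the two probabilities sum to at most 1. This identifies every forbidden pair of values, and hence every edge of the maximally dense graph $G$.

**Recovering the parameters.** Knowing $G$, we can pin the neighbors of each label $i$. By Eqn. 10, the values of $F_i$ and $\nabla F_i$ at that shift give a vector $g_i\approx\mathbb E[\sigma(z_i)\,(x,1)]$. Minimize
$$\mathbb E\log\big(1+e^{w\cdot x+c}\big)-(w,c)\cdot g_i\qquad\text{over }\|w\|\le\kappa,\ |c|\le\kappa .$$
This objective can be evaluated by one-dimensional integration. It is $\Omega(1)$-strongly convex on the feasible set, because $\sigma'(w\cdot x+c)$ is bounded below outside an event of arbitrarily small constant probability. Its gradient at $(w_i,b_i)$ is $\approx0$. The minimizer is therefore $\approx(w_i,b_i)$, and for large $C_0$ the total error is at most $\varepsilon$. ∎
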